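# Iterated-logarithm limits of extrapolation and sampling for processes on spatial graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers branched processes with spectrum gaps, which are known to be determined by the past of a single branch, and asks how accurate this recovery can be. The branches are assumed to coincide on finite unions of intervals, to be connected through shared half-lines, and to obey an a priori bound of order $s$ on smoothness and decay. For gaps of positive measure and noise level $\eta$, the optimal error on a branch is $O((\log_r(1/\eta))^{-s/3})$. Here $\log_r$ is the $r$-fold logarithm, and $r-1$ is the number of reversals of the direction of time needed to reach the branch. For disjoint compact gaps, this order is attained on all branches if and only if the gaps of the branches with $r\ge2$ satisfy an explicit porosity condition. For such porous gaps and a band-limited observed branch, the number of exact equidistant samples needed for a given accuracy is a tower of exponentials. Every height of the tower occurs on a suitable tree.

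## 1 Introduction

A process on a spatial graph can be described by finitely many functions on the real line, called branches, that coincide on prescribed sets. Dokuchaev [6, 7] showed that if every branch has a spectrum gap of positive measure, and the branches are connected through shared half-lines, then the past of one branch determines the whole process. If this branch is band-limited, a one-sided sequence of its samples is enough. He also showed that processes with gaps are dense, under some conditions on the gluing. These results give no error bounds. The present paper finds the best bound that holds in this generality and describes the compact gaps for which it is sharp.

The following example shows what is at stake.

* An observer records $x_1(t)$ for $t<0$ with an error $\eta$. A trajectory $x_2$ merges with $x_1$ at $t=0$. A trajectory $x_3$ has the same past as $x_2$ and splits from it at $t=0$. To find $x_3$, one can extrapolate $x_1$ forward, then $x_2$ backward, then $x_3$ forward. Each step loses a logarithm, so the resulting error is a negative power of $\log\log\log(1/\eta)$.

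Such a bound looks like an artifact of the method, since each step discards most of what is known about the error of the previous one. We show that no method does better if the gaps are, for instance, disjoint Smith–Volterra–Cantor sets. Under the assumptions of Section 2, Theorem 1 gives the upper bound on every finite graph, loops included. Theorem 2 gives a necessary and sufficient condition on disjoint compact gaps for its sharpness. Theorem 3 treats finitely many exact samples.

Let us review related results for processes without branching. Predictors for processes with a spectrum gap or a weaker degeneracy are given in [4, 5], and their sensitivity to noise is discussed in [5]. Prediction from past samples is treated in [19], and sharp rates for finitely many samples of a band-limited function are found in [11]. Stability estimates for extrapolation of entire functions and for the truncated Hilbert transform can be found in [1, 2, 12].

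In inverse problems, there are general methods for proving that a single logarithm is necessary [14, 17]. Estimates with a double logarithm are known as well [3, 10]; for the one in [10], optimality is stated there as an open question. Our lower bounds concern a different problem and involve any number of logarithms. We know of no earlier quantitative lower bound that depends on the structure of the graph in the model of [7].

The influence of the holes of a Cantor set on one-sided Fourier estimates was studied by Khrushchev [13]; see [16] for recent work. The condition needed here is different: it requires the holes to be sufficiently large on average. Our proof uses the duality of optimal recovery [18], an elementary version of Koosis's passage from sums of logarithms to logarithmic integrals [15], and the device from [7] of adding one function to all branches.

Section 2 sets up the model. Section 3 states the results for noisy observations, and Section 4 those for sampling. All theorems are proved in Section 5. Section 6 lists some remaining questions.

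## 2 Definitions and background

We write $X(\omega)=\mathcal Fx(\omega)=\int e^{-i\omega t}x(t)\,dt$, and use capital letters for Fourier transforms in the same way throughout. The norm in $L_2(\mathbf R)$ is $\|\cdot\|$. Fix an integer $s\ge1$ and let
$$\|x\|_s^2=\|(1+t^2)^{s/2}x\|^2+\|x^{(s)}\|^2 .$$
If $\|x\|_s\le1$, then the Cauchy–Schwarz inequality gives
$$\|x\|_{L_1}\le\sqrt\pi,\qquad |X(\omega)-X(\omega')|\le\sqrt{2\pi|\omega-\omega'|}. \tag{1}$$

Let $\log_0T=T$ and $\log_{j+1}T=\log\log_jT$. Positive constants $c,C$ may change from line to line. They depend only on the graph, the gaps, $s$, and other quantities declared fixed. We write $f\asymp g$ if $cg\le f\le Cg$.

Let $\Gamma$ be a set of pairs of indices from $\{1,\dots,m\}$. For $(d,k)\in\Gamma$, let $I_{d,k}\subset\mathbf R$ be a finite union of intervals. Fix an integer $A\ge1$ such that all their finite endpoints lie in $(-A,A)$.

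**Definition 1** ([7], with identity gluing operators). A *branched process* is a family $x=\{x_d\}_{d=1}^m\subset L_2(\mathbf R)$ such that $x_d=x_k$ a.e. on $I_{d,k}$ for all $(d,k)\in\Gamma$.

**Definition 2.** Attach two symbols $d^-$ and $d^+$ to each branch $d$. Identify $d^-$ with $k^-$ if $I_{d,k}$ is unbounded below, and $d^+$ with $k^+$ if it is unbounded above. The resulting equivalence classes are called *past ends* and *future ends*. We write $d\in v$ if $v$ is an end of $d$. The *ray* $I_v$ is $(-\infty,-A)$ for a past end and $(A,\infty)$ for a future end.

The ends are the vertices of a bipartite graph in which branch $d$ is an edge joining $d^-$ to $d^+$. **We assume throughout that this graph is connected.** The *level* $r(v)$ of an end is its distance from $1^-$. The level of a branch is $r(d)=\max(r(d^-),r(d^+))$.

The two ends of $d$ have levels $r(d)-1$ and $r(d)$. A shortest path from $1^-$ runs through its branches alternately forward and backward in time, so $r(d)-1$ counts the reversals.

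All $x_d$ with $d\in v$ coincide on $I_v$. Conversely, if $u\in L_2(\mathbf R)$ vanishes outside $I_v$, then setting $x_d=u$ for $d\in v$ and $x_d=0$ otherwise defines a branched process. We denote it by $u^v$.

**Example 1.** If $\Gamma=\{(1,d)\}_{d=2}^m$ and $I_{1,d}=(-\infty,0)$, then all branches have level 1. Now let $\Gamma=\{(d,d+1)\}_{d=1}^{m-1}$, with $I_{d,d+1}=(0,\infty)$ for odd $d$ and $I_{d,d+1}=(-\infty,0)$ for even $d$. The time domain is again a tree, but $r(d)=d$.

**Definition 3.** Let $G_1,\dots,G_m$ be Borel sets, called the *gaps*. Let $\mathcal B$ be the set of branched processes such that $\|x_d\|_s\le1$ and $X_d=0$ a.e. on $G_d$, for all $d$. Set
$$E_d(\eta)=\sup\{\|x_d\|:\ x\in\mathcal B,\ \|x_1\|_{L_2(-\infty,0)}\le\eta\}.$$

Suppose that $x\in\mathcal B$ and that $x_1|_{t<0}$ is observed with an $L_2$-error at most $\eta$. The least worst-case error in $x_d$, over all linear or nonlinear methods, lies between $E_d(\eta)$ and $2E_d(\eta)$. Indeed, a process in the supremum and its negative are both compatible with zero data, and half the difference of two processes compatible with the same data enters the supremum.

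We call a nonempty compact set *essential* if every neighbourhood of each of its points meets it in positive measure. Any compact set of positive measure becomes essential after a null set is deleted, and this does not change $\mathcal B$. If $G_d$ is essential, then $X_d$ vanishes everywhere on $G_d$, by (1).

**Definition 4.** For a compact set $F$, let $h_F(\omega,\ell)$ be the length of the longest interval contained in $(\omega,\omega+\ell)\setminus F$, or zero if there is none. We call $F$ *log-porous* if
$$\Pi_F(\ell):=\int_{\mathbf R}\log\frac{\ell}{h_F(\omega,\ell)}\,d\omega=O\Big(\log\frac1\ell\Big)\quad\text{as }\ell\to0 .$$

The integrand vanishes if $(\omega,\omega+\ell)$ misses $F$. Hence a finite union of disjoint log-porous sets is log-porous. The property is invariant under affine maps. It holds if $h_F(\omega,\ell)\ge c\ell^p$ for some fixed $p$, all $\omega$ and all small $\ell$. It fails if $F$ contains an interval.

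**Example 2.** Start from $[0,1]$, and at step $j$ delete a central open interval of length $\lambda_j>0$ from each remaining interval. Assume that $\lambda_j$ decreases and $\sum2^{j-1}\lambda_j<1$. The resulting Cantor set $F$ has positive measure. It is log-porous if and only if $\log(1/\lambda_j)=O(j)$.

To see this, let $l_j\asymp2^{-j}$ be the length of the intervals left after step $j$. If $\ell\ge3l_j$, then $h_F\ge\lambda_{j+1}$ everywhere. If $\ell=l_j/2$, then $h_F\le\lambda_{j+1}$ on the left halves of these intervals, whose total length is at least $\operatorname{mes}F/2$. Thus the Smith–Volterra–Cantor set, with $\lambda_j=4^{-j}$, is log-porous, while the set with $\lambda_j=4^{-j^2}$ is not.

We will need a quantitative form of the uniqueness theorem for the Hardy space $H^2$; see [8] for the background.

**Proposition 1.** *Fix $a\in\mathbf R$, $M>0$ and a bounded Borel set $F$ of positive measure. Let $z=0$ on $(-\infty,a)$, $\|z\|_s\le M$, and $\int_F\log|Z|\,d\omega\le-L$, where $L\ge1$. Then*
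$$\|z\|\le CL^{-s/3},\qquad |Z(\omega-i)|\le Ce^{-cL}\quad(-4\le\omega\le4).$$
*The first inequality also holds if $z$ vanishes on $(a,\infty)$ instead.*

## 3 Main results

**Theorem 1.** *Let all gaps have positive measure. Then, for every $d$ and all small $\eta$,*
$$E_d(\eta)\le C\big(\log_{r(d)}(1/\eta)\big)^{-s/3}.$$

This bound comes from extrapolating one branch at a time. The main result says when it cannot be improved.

**Theorem 2.** *Let the gaps be disjoint essential compact sets.*

*(i) If $G_k$ is log-porous for every $k$ with $r(k)\ge2$, then, for every $d$ and all small $\eta$,*
$$E_d(\eta)\asymp\big(\log_{r(d)}(1/\eta)\big)^{-s/3}.$$

*(ii) If $r(d)\ge2$ and $G_d$ is not log-porous, then*
$$\liminf_{\eta\to0}E_d(\eta)\big(\log_{r(d)}(1/\eta)\big)^{s/3}=0 .$$

*Thus the order in Theorem 1 is attained on all branches if and only if all gaps of level at least 2 are log-porous.*

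**Corollary 1.** *Let $K_1,\dots,K_m$ be disjoint compact sets of positive measure, and let $\varepsilon>0$. There are compact gaps $G_d\subset K_d$ with $\operatorname{mes}(K_d\setminus G_d)<\varepsilon$ for which the conclusion of Theorem 2(i) holds.*

**Remark 1.** The approximating processes in [7] have short intervals as gaps. Shrinking the gaps only enlarges the class of processes, so it does not affect this approximation, and uniqueness persists while the gaps have positive measure. By Corollary 1, an arbitrarily small shrinking can force all $r(d)$ logarithms. Additional smoothness and decay of finite order change the exponent, but not the number of logarithms.

## 4 Applications: the cost of sampling for branching processes

Fix $\Omega>0$ and $\tau\in(0,\pi/\Omega)$, and let $G_1=\mathbf R\setminus(-\Omega,\Omega)$. By the sampling theorem of [7], the sequence $\{x_1(\tau n)\}_{n\le0}$ determines all branches. Suppose that only the last $N$ samples are known, without any noise. Up to a factor 2, the optimal error is then
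$$S_d(N)=\sup\{\|x_d\|:\ x\in\mathcal B,\ x_1(\tau n)=0\text{ for }-N<n\le0\}.$$
Let $q(v)$ be the distance from an end $v$ to the set $\{1^-,1^+\}$.

**Theorem 3.** *Let $G_2,\dots,G_m$ be disjoint, essential, log-porous compact subsets of $(-\Omega,\Omega)$. Let $d$ be a branch whose ends are at distances $q-1$ and $q$ from $\{1^-,1^+\}$, where $q\ge1$. Then, for large $N$,*
$$S_d(N)\asymp(\log_qN)^{-s/3}.$$
*The lower bound remains valid if all samples with $|n|\le N$ are given.*

The condition on $d$ holds for every $d\ne1$ if the graph of ends is a tree.

**Example 3.** For the second tree in Example 1, $q=d-1$. With gaps as in Theorem 3 and $m\ge2$, the least number $N(\varepsilon)$ of samples that determines $x_m$ within $\varepsilon$ satisfies
$$\log_{m-1}N(\varepsilon)\asymp\varepsilon^{-3/s}.$$
So $N(\varepsilon)$ is a tower of $m-1$ exponentials. The proof shows that $O(1/\varepsilon)$ samples suffice for $x_1$ itself.

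## 5 Proofs

### 5.1 The upper bound

*Proof of Proposition 1.* After a translation and division by a constant, we may assume that $a=0$ and $\|z\|_s\le1/2$. We may also assume that $z\neq0$ and that $L$ is large. By (1), $|Z|\le1$ in the lower half-plane.

For $|\omega|\le R$ and $0<y\le1\le R$, the Poisson kernel of the point $\omega-iy$ is at least $cy/R^2$ on $F$. The Poisson inequality for $\log|Z|$ therefore gives the second assertion.

Put $\varepsilon=\|z\|$. It suffices to consider $\varepsilon\ge L^{-s/3}$. Let $O$ be the outer function in the lower half-plane with $|O|=\min(1,|Z|/\varepsilon)$ on $F$ and $|O|=1$ on $\mathbf R\setminus F$. Then
$$\int_F\log|O|\,d\omega\le-L+\operatorname{mes}F\cdot\log(1/\varepsilon)\le-L/2 .$$
Hence $|O(\omega-i/R)|\le e^{-cL/R^3}$ for $|\omega|\le R$. Also, $Z/O\in H^2$ with norm at most $C\varepsilon$, because $|Z/O|\le|Z|+\varepsilon\mathbb I_F$ on $\mathbf R$. Using the bound on $z^{(s)}$ for $|\omega|>R$, we obtain
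$$\|e^{-t/R}z\|^2=\frac1{2\pi}\int|Z(\omega-i/R)|^2d\omega\le Ce^{-cL/R^3}\varepsilon^2+R^{-2s}.$$
Splitting the integral of $|z|^2$ at $t=R$ gives $\varepsilon^2\le e^2\|e^{-t/R}z\|^2+R^{-2s}$. Take $R=c_0L^{1/3}$ with $c_0$ small. The term containing $\varepsilon^2$ is absorbed, and $\varepsilon\le CR^{-s}$. The last assertion follows by reflection. $\square$

*Proof of Theorem 1.* Let $x\in\mathcal B$ and $\|x_k\|_{L_2(-\infty,-A)}\le\eta'$, with $\eta'$ small. Fix a smooth function $\zeta$ with values in $[0,1]$, equal to 0 for $t\le-A-1$ and to 1 for $t\ge-A$. Put $z=\zeta x_k$. Then $\|z\|_s\le C$. The Cauchy–Schwarz inequality, applied separately for $|t|\le1/\eta'$ and $|t|>1/\eta'$, gives
$$\|x_k-z\|_{L_1}\le3\sqrt{\eta'}. \tag{2}$$
Thus $|Z|\le3\sqrt{\eta'}$ a.e. on $G_k$. Proposition 1 applies with $L=c\log(1/\eta')$ and a bounded subset of $G_k$. It yields
$$\|x_k\|\le C(\log(1/\eta'))^{-s/3}. \tag{3}$$
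By reflection, (3) also holds if $\|x_k\|_{L_2(A,\infty)}\le\eta'$.

A branch of level 1 coincides with $x_1$ on $(-\infty,-A)$. A branch of level $r\ge2$ coincides on one of its rays with a branch of level $r-1$. The theorem follows from (3) by induction on $r$. $\square$

A dilation of time changes $\|\cdot\|_s$ by bounded factors and preserves levels, log-porosity and the product $\tau\Omega$. It affects only the constants in Theorems 2 and 3. From now on we therefore assume that the compact gaps lie in $[-1,1]$.

### 5.2 The lower bound

In this subsection the gaps are disjoint essential compact sets, with union $G$. Fix $\rho\in(0,1/4)$ such that different gaps are more than $4\rho$ apart. Fix $\delta\in(0,\rho)$ such that
$$\theta:=e^{2\delta}(\cos\rho+\cosh\delta)/2<1 .$$
Let $D$ be the open $\delta$-neighbourhood of $G$ in $\mathbf C$.

For a finitely supported complex measure $\nu$ on $G$, put $\hat\nu(n)=\int e^{-in\omega}d\nu$, $n\in\mathbf Z$. We say that $\nu$ has *size at most* $L$ if
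$$\Big|\int f\,d\nu\Big|\le e^L\sup_D|f|$$
for all bounded holomorphic functions $f$ on $D$.

By duality, an accurate recovery method yields such a measure for each end. Lemmas 1 and 2 will show that the size of these measures drops to its logarithm at each level. Lemma 3 provides a signal that a measure of small size cannot detect.

**Lemma 1.** *Fix $M>0$. Let $L,T\ge1$, let $\nu$ have size at most $L$, and let $|\hat\nu(n)|\le M|n|^s$ for $n>T$. Then the restriction $\nu_k$ of $\nu$ to $G_k$ satisfies*
$$|\hat\nu_k(n)|\le C|n|^{s+1}\quad\text{for } n>C(T+L).$$
*The same holds with $n$ replaced by $-n$ in both ranges.*

*Proof.* Let $N=\lfloor|n|/2\rfloor\ge1$. Let $K_N(z)=c_N\cos^{2N}(z/2)$, normalized by $\int_{-\pi}^\pi K_N=1$; then $c_N\le N$. Let $J$ be the real $2\rho$-neighbourhood of $G_k$, and put
$$Q(z)=\int_JK_N(z-\xi)\,d\xi .$$
This is a trigonometric polynomial of degree at most $N$. Its coefficients are bounded by 1, since $0\le Q\le1$ on $\mathbf R$.

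Let $\chi$ equal 1 on the part of $D$ around $G_k$ and 0 on the rest of $D$. We have $\int_{-\pi}^\pi K_N(z-\xi)d\xi=1$ for all complex $z$, and $|\cos((\xi+iy)/2)|^2=(\cos\xi+\cosh y)/2$. Hence
$$|Q-\chi|\le2\pi N\big((\cos\rho+\cosh\delta)/2\big)^N\quad\text{on }D.$$
Also $|e^{-inz}|\le e^{\delta(2N+1)}$ on $D$. Since $\hat\nu_k(n)=\int e^{-in\omega}\chi\,d\nu$, it follows that
$$|\hat\nu_k(n)|\le\sum_{|j|\le N}|\hat\nu(n-j)|+CNe^L\theta^N .$$
Both terms are $O(|n|^{s+1})$ in the stated range. $\square$

**Lemma 2.** *Fix $M>0$, an integer $a\ge1$ and a log-porous compact set $F\subset G$. Let $T\ge a+2$ be an integer. Let $\nu$ be a finitely supported measure on $F$ such that*
$$|\hat\nu(n)|\le M|n|^{s+1}\quad\text{for } n\notin[-a,T].$$
*Then $\nu$ has size at most $C\log T$. The same holds with $[-T,a]$ in place of $[-a,T]$.*

*Proof.* The second assertion follows from the first by complex conjugation. Put
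$$P(z)=\sum_{-a\le n\le T}\hat\nu(n)e^{inz}.$$

*Step 1. We show that*
$$\int_{-\pi}^\pi\log^+|P|\,d\omega\le C\log T. \tag{4}$$
Let $\psi(\omega)=\sum b_ne^{-in\omega}$ be a smooth periodic function that vanishes on $F$. Then $\sum b_n\hat\nu(n)=0$, so
$$\Big|\int_{-\pi}^\pi P\psi\,d\omega\Big|=2\pi\Big|\sum_{n\notin[-a,T]}b_n\hat\nu(n)\Big|\le C\|\psi\|_{C^{s+3}} .$$
Let $\ell\le1$, $|\omega|\le\pi$ and $h=h_F(\omega,\ell)>0$. Take for $\psi$ the periodization of a nonnegative bump of integral 1, supported in the longest interval of $(\omega,\omega+\ell)\setminus F$. We can arrange that $\|\psi\|_{C^{s+3}}\le Ch^{-s-4}$.

Let $S$ be the real or the imaginary part of $P$ on $\mathbf R$. By the mean value theorem, $|S|\le Ch^{-s-4}$ at some point of $(\omega,\omega+\ell)$. The Lipschitz function $g=\log^+|S|$ therefore satisfies
$$g(\omega)\le C+C\log\frac1{h_F(\omega,\ell)}+\int_\omega^{\omega+\ell}|g'| .$$
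Put $H=\int_{-\pi}^\pi g$. For small $\ell$, integration and log-porosity give
$$H\le C\log\frac1\ell+\ell\int_{-\pi}^\pi|g'| .$$

The polynomial $S$ has degree at most $T$. Unless it is constant, $g$ takes each positive value at most $4T$ times per period. Thus $\int_{-\pi}^\pi|g'|\le4T\max g$. By Bernstein's inequality, $|S|\ge\frac12\max|S|$ on an interval of length $1/T$, so $\max g\le TH+1$. Consequently
$$H\le C\log(1/\ell)+4T\ell(TH+1).$$
Taking $\ell=c_0T^{-2}$ with a small fixed $c_0\le1/8$, we get $H\le C\log T$. This proves (4).

*Step 2. The Cauchy transform.* Write $y=\operatorname{Im}z$. The function $e^{iaz}P(z)$ is a polynomial in $e^{iz}$. By (4) and the Poisson inequality in the disc,
$$\log^+|P(z)|\le C(\log T)/y,\qquad0<y\le1 .$$
Cauchy's estimates on the line $y=1$ then give $|\hat\nu(n)|\le T^C$ for $-a\le n<0$. Let
$$\Phi(z)=\int\frac{d\nu(\omega)}{1-e^{i(z-\omega)}} .$$
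This function is holomorphic in $D\setminus G$. It equals $\sum_{n\ge0}\hat\nu(n)e^{inz}$ for $y>0$, and $-\sum_{n<0}\hat\nu(n)e^{inz}$ for $y<0$. The terms with $n\notin[-a,T]$ contribute at most $C|y|^{-s-2}$. Hence
$$\phi(z):=\log^+|\Phi(z)|\le C(\log T)/|y|,\qquad0<|y|\le1. \tag{5}$$

*Step 3. A bound on a contour.* A nonnegative continuous subharmonic function $f$ on the closed unit disc satisfies
$$\sqrt{f(0)}\le\frac{16}\pi\iint_{|z|<1}\sqrt f . \tag{6}$$
This is a case of the Hardy–Littlewood inequality; see [9]. To check it, let $z_0$ maximize $(1-|z|)^4f(z)$ and put $b=1-|z_0|$. We may assume that the maximum is positive. Then $f\le16f(z_0)$ for $|z-z_0|\le b/2$. The sub-mean-value property gives $f(z_0)\le16\pi^{-1}b^{-2}\sqrt{f(z_0)}\iint\sqrt f$. Since $f(0)\le b^4f(z_0)$, (6) follows.

Fix a cycle $\mathcal C$ in $D\setminus G$ with index 1 at the points of $G$ and index 0 outside $D$. Closed discs of some fixed radius centred on $\mathcal C$ lie in $D\setminus G$. Apply (6) to $\phi$ on these discs. Since $|y|^{-1/2}$ is locally integrable, (5) gives $|\Phi|\le T^C$ on $\mathcal C$. Finally, by the residue theorem,
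$$\int f\,d\nu=-\frac1{2\pi}\oint_{\mathcal C}f\Phi\,dz$$
for $f$ holomorphic in $D$. This proves the lemma. $\square$

**Lemma 3.** *For every end $v$ and every $L\ge1$, there is a function $u$ vanishing outside $I_v$ such that $U$ is holomorphic in $D$ and*
$$\|u\|=1,\qquad\|u\|_s\le CL^{s/3},\qquad\sup_D|U|\le e^{-L}/4 .$$

*Proof.* We work on the disc $|z|\le2$, which contains $D$. By reflection, it suffices to treat $I_v=(A,\infty)$. For a large integer $R$, let
$$\Psi(\omega)=e^{-iA\omega}\Big(\frac{\omega}{\omega-6i}\Big)^{R^3}\big(1+i(\omega-R)\big)^{-R}.$$
The poles lie in the upper half-plane, so $\psi=\mathcal F^{-1}\Psi$ vanishes for $t<A$. We have $|\Psi|\le C2^{-R^3}$ for $|z|\le2$. On $[R,R+1]$ we have $|\Psi|\ge e^{-18R}2^{-R/2}$, so $\|\Psi\|\ge e^{-19R}$.

For $|\omega-R|\le R/2$, the function
$$\frac{\Psi'}{\Psi}=-iA-\frac{6iR^3}{\omega(\omega-6i)}-\frac{iR}{1+i(\omega-R)}$$
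and its first $s$ derivatives are $O(R)$. On this interval, therefore, $|\Psi^{(j)}|+|\omega^s\Psi|\le CR^s|\Psi|$ for $j\le s$.

For $|\omega-R|>R/2$, Leibniz's rule gives $|\Psi^{(j)}|+|\omega^s\Psi|\le CR^{3s}|\omega-R|^{s-R}$. The $L_2$-norm of the right side over this set is $o(e^{-19R})$.

It follows that $\|\psi\|_s\le CR^s\|\psi\|$. The function $u=\psi/\|\psi\|$ satisfies $|U|\le Ce^{19R}2^{-R^3}$ on $D$. It remains to take $R=\lceil C_0L^{1/3}\rceil$ with $C_0$ large. $\square$

The next lemma covers two kinds of observation, on a set $W$ and with precision $e^{-T}$. In each case we assign a *depth* $j(v)$ to the ends.

* **Case (a).** $W=(-\infty,0)$, $j(v)=r(v)-1$, and $G_k$ is log-porous whenever $r(k)\ge2$.
* **Case (b).** $W=(-T,T)$, $j(v)=q(v)$, and $G_k$ is log-porous whenever $k\ne1$.

**Lemma 4.** *Let $d\in v_0$, where $j(v_0)\ge0$ in case (a) and $j(v_0)\ge1$ in case (b). Then, for large $T$,*
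$$\varepsilon:=\sup\{\|x_d\|:\ x\in\mathcal B,\ \|x_1\|_{L_2(W)}\le e^{-T}\}\ \ge\ c\,(\log_{j(v_0)}T)^{-s/3}.$$

*Proof. Step 1. Duality.* Let $\mathcal H$ be the Hilbert space of branched processes, with no condition on the spectrum, for which the norm
$$\|x\|_{\mathcal H}^2=\sum_k\|x_k\|_s^2+e^{2T}\|x_1\|_{L_2(W)}^2$$
is finite. The functionals $x\mapsto X_k(\omega)$, for $1\le k\le m$ and $\omega\in G_k$, are continuous by (1). Let $\mathcal H_0$ be their common kernel. Their closed linear span is the annihilator of $\mathcal H_0$.

Let $\|u\|=1$; we will choose $u$ in Step 4. The functional $x\mapsto(x_d,u)_{L_2}$ has norm at most $\varepsilon\le1$ on $\mathcal H_0$. Hence, for any $\varepsilon'\in(\varepsilon,2]$, there are finitely supported measures $\mu_k$ on $G_k$ such that
$$\Big|(x_d,u)_{L_2}-\sum_k\int X_k\,d\mu_k\Big|\le\varepsilon'\|x\|_{\mathcal H},\qquad x\in\mathcal H. \tag{7}$$
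In particular,
$$\Big|\sum_k\int X_k\,d\mu_k\Big|\le3\|x\|_{\mathcal H},\qquad x\in\mathcal H. \tag{8}$$
Steps 2 and 3 use (8) only, so their constants do not depend on $u$ or $\varepsilon'$.

*Step 2. Initial estimates.* Fix a nonnegative $\beta\in C_c^\infty(-1/8,1/8)$ with integral 1, and let $B=\mathcal F\beta$. Then $|B-1|\le1/2$ on $D$. Put
$$\nu_k=B\mu_k,\qquad\nu_v=\sum_{k\in v}\nu_k .$$
Since the gaps are disjoint, $\nu_k$ is the restriction of $\nu_v$ to $G_k$ for $k\in v$.

Fix $\chi\in C_c^\infty(D\cap\mathbf R)$ equal to 1 on the gaps $G_k$ with $k\in v$ and to 0 on the other gaps. For $f$ bounded and holomorphic in $D$, apply (8) to the process all of whose branches equal $\mathcal F^{-1}(\chi fB)$. By Cauchy's estimates, its norm is at most $Ce^T\sup_D|f|$. Thus every $\nu_v$ has size at most $2T$, for large $T$.

Next, let $j(v)\ge0$, and apply (8) to the process $\beta(\cdot-n)^v$, for an integer $n\in I_v$. This gives
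$$|\hat\nu_v(n)|\le C|n|^s\quad\text{for } n\in I_v,\ |n|>T_v. \tag{9}$$
Here $T_v=T+1$ if $j(v)=0$ in case (b), and $T_v=A+1$ otherwise. These restrictions ensure that the first branch of the test process vanishes on $W$.

*Step 3. Iteration.* We claim that, for each $j\ge0$,
$$j(v)\ge j\quad\Longrightarrow\quad\nu_v\text{ has size at most }C\log_jT. \tag{10}$$
For $j=0$ this was shown in Step 2. Assume (10) for $j$, and let $j(v)\ge j+1$.

Let $k\in v$, and let $w$ be the other end of $k$. Then $j(w)\ge j$ and $I_w=-I_v$. Also $T_w\le C\log_jT$. By (9) and (10), Lemma 1 applies to $\nu_w$ and gives
$$|\hat\nu_k(n)|\le C|n|^{s+1}\quad\text{for } n\in-I_v,\ |n|>C\log_jT .$$
Summing over $k\in v$, we obtain the same estimate for $\hat\nu_v(n)$. On $I_v$, estimate (9) holds with $T_v=A+1$.

Since $j(v)\ge1$, all gaps $G_k$ with $k\in v$ are log-porous, and so is their union. Lemma 2 now applies to $\nu_v$, with $a=A+1$ and with $\lceil C\log_jT\rceil$ in place of $T$. It shows that $\nu_v$ has size at most $C\log_{j+1}T$. This proves (10).

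*Step 4. Choice of $u$.* By (10), $\nu_{v_0}$ has size at most $L=C_1\log_{j(v_0)}T$, with $C_1$ independent of $u$ and $\varepsilon'$. Choose $u$ by Lemma 3 for this $L$ and the end $v_0$, and apply (7) to $x=u^{v_0}$.

We have $x_d=u$, and $x_1=0$ on $W$. Hence $\|x\|_{\mathcal H}\le CL^{s/3}$. Moreover,
$$\Big|\sum_k\int X_k\,d\mu_k\Big|=\Big|\int\frac UB\,d\nu_{v_0}\Big|\le\frac12 .$$
Therefore $1/2\le C\varepsilon'L^{s/3}$. Letting $\varepsilon'\downarrow\varepsilon$ completes the proof. $\square$

*Proof of Theorem 2(i).* The upper bound is Theorem 1. For the lower bound, apply Lemma 4 in case (a), with $T=\log(1/\eta)$ and with $v_0$ the end of $d$ of level $r(d)$. $\square$

*Proof of Corollary 1.* Delete from each $K_d$ the intervals $|\omega-j2^{-n}|<4^{-n}$, for $j\in\mathbf Z$ and $n\ge n_0$, and take the essential part of what remains. The deleted measure is $O(2^{-n_0})$. For small $\ell$, choose $n$ with $\ell/4<2^{-n}\le\ell/2$. Every interval of length $\ell$ contains one of the deleted intervals of this generation. So $h_{G_d}(\omega,\ell)\ge\ell^2/8$, and Theorem 2(i) applies. $\square$

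### 5.3 Necessity of log-porosity

*Proof of Theorem 2(ii).* Let $r=r(d)\ge2$ and $\Lambda=\log_{r-1}(1/\eta)$. Let $x\in\mathcal B$ and $\|x_1\|_{L_2(-\infty,0)}\le\eta$.

Choose a branch $k$ of level $r-1$ that shares with $d$ the end of level $r-1$. On the opposite ray, $x_k$ has $L_2$-norm at most $e^{-c\Lambda}$. This is the hypothesis if $r=2$, and it follows from Theorem 1 if $r>2$. The argument below is symmetric under reflection of time, so we may assume that
$$x_d=x_k\ \text{ on }(A,\infty),\qquad\|x_k\|_{L_2(-\infty,-A)}\le e^{-c\Lambda}.$$

Let $z=\zeta x_k$, as in the proof of Theorem 1. By (2), (3) and Proposition 1, there is $c_1>0$ such that
$$\|x_k\|\le C\Lambda^{-s/3},\qquad\|x_k-z\|_{L_1}\le Ce^{-c_1\Lambda},\qquad|Z(\xi-i)|\le Ce^{-c_1\Lambda}\quad(|\xi|\le4).$$
In addition, $|Z(\xi-i)|\le C$ for all real $\xi$.

Put $\sigma^2=c_1\Lambda/2$ and $\gamma(t)=e^{-t^2/(2\sigma^2)}$. Multiplication by $\gamma$ acts on Fourier transforms as convolution with the probability density $K(\xi)=\sigma(2\pi)^{-1/2}e^{-\sigma^2\xi^2/2}$. We have
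$$\mathcal F(\gamma z)(\omega)=\int Z(\xi-i)K(\omega-\xi+i)\,d\xi,\qquad|K(\xi+i)|=e^{\sigma^2/2}K(\xi).$$
Splitting the integral at $|\omega-\xi|=2$, and adding the contribution of $x_k-z$, we obtain
$$|\mathcal F(\gamma x_k)(\omega)|\le Ce^{-\sigma^2},\qquad|\omega|\le2. \tag{11}$$

Put $\ell=\sigma^{-1/2}$ and $h=h_{G_d}(\omega,\ell)$. If $h<\ell$, then each point of $(\omega,\omega+\ell)$ is within distance $h$ of $G_d$. By (1), $|X_d|\le C\sqrt h$ on this interval. Convolution with $K$ gives
$$|\mathcal F(\gamma x_d)(\omega+\ell/2)|\le C\sqrt h+Ce^{-1/(8\ell^2)}. \tag{12}$$

Define
$$g_\ell(\omega)=\min\big(\log(\ell/h),\ \ell^{-2}\big),\qquad\widetilde\Pi(\ell)=\int_{\mathbf R}g_\ell\,d\omega .$$
The function $g_\ell$ vanishes outside $[-1-\ell,1]$. The function $y=\gamma(x_d-x_k)$ vanishes on $(A,\infty)$, and $\|y\|_s\le C$. By (11) and (12),
$$|Y(\omega+\ell/2)|\le Ce^{-g_\ell(\omega)/8}\quad\text{if }|\omega+\ell/2|\le2 ;$$
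for $h=\ell$ this is just the boundedness of $Y$. Therefore $\int_{-2}^2\log|Y|\le C-\widetilde\Pi(\ell)/8$.

If $\widetilde\Pi(\ell)$ is large, Proposition 1 gives $\|y\|\le C\widetilde\Pi(\ell)^{-s/3}$. Since $1-\gamma(t)\le|t|/\sigma$, we also have $\|x_d-x_k-y\|\le2/\sigma$. Thus, whenever $\widetilde\Pi(\ell)$ is large,
$$E_d(\eta)\le C\widetilde\Pi(\ell)^{-s/3}+C\Lambda^{-1/3}.$$
As $\eta\to0$, the parameter $\ell$ runs through all small values, and $\log(1/\ell)\asymp\log\Lambda=\log_r(1/\eta)$. It remains to show that $\widetilde\Pi(\ell)/\log(1/\ell)$ is unbounded as $\ell\to0$.

Suppose that it is bounded. If $\log(\ell/h_{G_d}(\omega,\ell))>\ell^{-2}$ at some $\omega$, then $g_{\ell/2}\ge\ell^{-2}-\log2$ on $(\omega,\omega+\ell/2)$. This gives $\widetilde\Pi(\ell/2)\ge c/\ell$, which is impossible for small $\ell$. Hence $\widetilde\Pi(\ell)=\Pi_{G_d}(\ell)$ for small $\ell$, and $G_d$ is log-porous. This contradicts the hypothesis. $\square$

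### 5.4 Sampling

*Proof of Theorem 3.* After a dilation, $\Omega=1/2$.

*Upper bound.* Let $x\in\mathcal B$ and $a_n=x_1(\tau n)$, with $a_n=0$ for $-N<n\le0$. Both $x_1$ and $tx_1$ are band-limited to $[-\Omega,\Omega]$. Hence
$$\tau\sum|a_n|^2=\|x_1\|^2,\qquad\tau^3\sum n^2|a_n|^2\le1. \tag{13}$$
The points $e^{-i\tau\omega}$, $|\omega|\le\Omega$, form a proper arc of the unit circle. By Runge's theorem, there is a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on this arc. Put $M=\lfloor N/\deg p\rfloor$ and write $p(z)^M=\sum_{j=0}^Np_jz^j$. Then
$$e_n:=\sum_jp_ja_{n-j}=\frac1{2\pi}\int p(e^{-i\tau\omega})^MX_1(\omega)e^{in\tau\omega}d\omega$$
satisfies $|e_n|\le C2^{-M}$. Because the observed samples vanish,
$$p(z)^M\sum_{n\ge1}a_nz^n=\sum_{n\ge1}e_nz^n,\qquad|z|<1 .$$
Fix a small circle $|z|=b_0$ on which $|p|\ge3/4$. Cauchy's estimates give $|a_n|\le C(2/3)^Mb_0^{-n}$ for $n\ge1$. Thus $|a_n|\le Ce^{-cN}$ for $|n|\le c'N$, with some $c'>0$, and (13) yields $\|x_1\|\le C/N$.

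There is a chain of $q$ branches, the last of which is $d$, in which the first shares a ray with branch 1 and each of the others shares a ray with its predecessor. Applying (3) along this chain gives $\|x_d\|\le C(\log_qN)^{-s/3}$.

*Lower bound.* Replace $G_1$ temporarily by the compact set $\{1/2\le|\omega|\le1\}$. Apply Lemma 4 in case (b), with $T=N^6$ and with $v_0$ the end of $d$ at distance $q$. We obtain a process $x$, in the class $\mathcal B$ for the modified gaps, such that
$$\|x_1\|_{L_2(-T,T)}\le e^{-T},\qquad\|x_d\|\ge c(\log_qN)^{-s/3}.$$
In particular, $\|x_1\|\le2/T$. We now make the first branch band-limited and its samples zero.

Fix a kernel $\kappa$ with $|\kappa(t)|\le Ce^{-\sqrt{|t|}}$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and 0 outside $[-1,1]$. A cutoff of Gevrey order $3/2$ provides one. Put $z=\kappa*x_1$. Because of the modified gap, $Z=X_1\mathbb I_{[-1/2,1/2]}$. Also $\|z\|_s\le C$ and $\|z\|\le2/T$. Splitting the convolution integral at $\pm T$ shows that, for large $N$,
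$$|z(\tau n)|\le e^{-N^2},\qquad|n|\le N .$$

Fix an interval $[\omega_0-3b,\omega_0+3b]\subset(-1/2,1/2)$ that misses $G_2,\dots,G_m$, with $0<b\le1/\tau$. The function
$$\varphi(t)=e^{i\omega_0t}\Big(\frac{\sin(bt/N)}{bt/N}\Big)^{3N}$$
has its spectrum in this interval. It satisfies $|\varphi(\tau n)|\ge2^{-3N}$ for $|n|\le N$, and $|\varphi(t)|\le(CN)^{3N}(1+|t|)^{-3N}$ for all $t$.

Let $Q$ be the polynomial of degree at most $2N$ with $Q(\tau n)=z(\tau n)/\varphi(\tau n)$ for $|n|\le N$. Lagrange's formula gives
$$|Q(t)|\le(2N+1)2^{3N}e^{-N^2}(N+|t|/\tau)^{2N}.$$
Hence $y=Q\varphi$ satisfies $|y(t)|\le(CN)^{5N+1}e^{-N^2}(1+|t|)^{-N}$. Its spectrum lies in the same interval, so $\|y\|_s\le1/N$ for large $N$.

Finally, set
$$\tilde x_k=x_k-x_1+z-y,\qquad k=1,\dots,m.$$
The same function has been added to every branch, so $\tilde x$ is a branched process. Its first branch $z-y$ is band-limited to $[-1/2,1/2]$ and vanishes at $\tau n$ for $|n|\le N$. For $k\ge2$, we have $\tilde X_k=X_k=0$ on $G_k$. Moreover, $\|\tilde x_k\|_s\le C$ and $\|\tilde x_d-x_d\|\le C/N$. Thus $\tilde x/C$ belongs to $\mathcal B$ for the original gaps, and it gives the required lower bound. $\square$

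## 6 Conclusions and open questions

In the model considered here, the uniqueness theorems for branched processes have a quantitative form with one logarithm for each alternating pass forward or backward in time. For disjoint compact gaps, log-porosity decides whether this form is sharp. For log-porous gaps, the graph of ends determines the exact order of the error.

We have not determined the exact rate when a gap fails to be log-porous. Theorem 2(ii) shows only that the rate is better along a sequence of noise levels. Its proof suggests that the growth of $\Pi_F$ should govern the intermediate rates. We have also not treated gluing through filters or changes of time, which [7] allows, or sampling at points that are not equidistant.
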